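# On the Optimal Parameters of the Generalized Accelerated Overrelaxation Method: NP-Hardness of Approximation for M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The Generalized Accelerated Overrelaxation (GAOR) method for the Linear Complementarity Problem depends on a real number $\alpha$ and a positive diagonal matrix $\Omega$. Its usual error bound is minimized by the Gauss-Seidel parameters. We prove that, unless P = NP, the parameters that minimize its true convergence factor cannot be found, or even roughly matched, in polynomial time. Fix an integer $c\ge1$. For nonsymmetric, strictly diagonally dominant, rational $M$-matrices of order $n$, it is NP-hard to distinguish problems in which some parameters give a convergence factor at most $2^{-n^c}$ from problems in which all parameters give a factor above $1-2^{-n^c}$. Here the solution is positive, the ordering of the unknowns is fixed, and no upper bound is placed on $\Omega$. The same gap holds for the linear SOR method with one relaxation factor per equation, and for the local convergence factor of the modulus-based AOR method. We also show that, for $M$-matrix problems with a positive solution and a small Gauss-Seidel rate, parameters for which the usual bound proves convergence improve that rate by at most a second order term.

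**Keywords** linear complementarity problem · $M$-matrices · generalized accelerated overrelaxation · optimal parameters · NP-hardness · Chebyshev polynomials

**AMS Classification** Primary 65F10; Secondary 90C33, 68Q17

## 1 Introduction

Projected relaxation is a standard way to solve a large Linear Complementarity Problem (LCP); see [1], [2] for the problem and its applications. The projected Successive Overrelaxation (SOR) method was analyzed by Cryer [3], and more general schemes by Mangasarian [4] and Ahn [5]. The speed of these methods depends strongly on their parameters. For linear systems with consistently ordered matrices and suitable Jacobi spectra, the theory of Young and Varga [6], [7] determines the optimal relaxation factor. A comparable theory has been sought for each later family of methods.

The Accelerated Overrelaxation (AOR) method [8] has two scalar parameters. The Generalized AOR (GAOR) method has a scalar $\alpha$ and a diagonal matrix $\Omega$. It was studied for the LCP by Li and Dai [9], Saberi Najafi and Edalatpanah [10], and Hadjidimos and Tzoumas [11]. A diagonal matrix parameter also occurs in the modulus-based methods of Bai [12]. A recent review of both families is [13].

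In [11] the error is bounded through a nonnegative matrix, the *majorizer*, whose $\ell_\infty$-norm is then minimized. The minimum occurs at $\alpha=1$, $\Omega=I$, which is the Gauss-Seidel method. Those authors call these parameters "best", and they distinguish them from the "optimal" ones, which they leave undetermined. The optimal parameters are our subject.

There are reasons to expect much from a matrix parameter. Point-dependent relaxation factors have long been used in practice [14], and for tridiagonal systems they can make the SOR matrix nilpotent [15]. By a theorem of Friedland [16], a matrix with nonzero principal minors can be given any spectrum by a complex diagonal factor. For symmetric positive definite matrices and $\alpha=0$, finding the optimal $\Omega$ is a diagonal scaling problem that can be solved by semidefinite programming [17]. Methods that learn a scalar relaxation factor from a sequence of systems have also been analyzed [18].

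In the other direction, several control problems that ask for a matrix with a well placed spectrum are NP-hard; see Blondel and Tsitsiklis [19] and Fu [20]. Those reductions are free to choose the plant or the constraints on the gains. They do not apply to a relaxation method on an $M$-matrix, where the signs and the dependence on the parameters are prescribed and a convergent choice always exists. We know of no earlier hardness result for optimal relaxation parameters.

We obtain two results for $M$-matrix problems with a positive solution.

1. In the region where the majorizer proves convergence, the Gauss-Seidel rate, when small, is optimal up to a second order term (Theorem 3.1).
2. When all real $\alpha$ and all positive diagonal $\Omega$ are allowed, the convergence factor can drop from nearly 1 to nearly 0. However, it is NP-hard to decide whether it does so or stays near 1. Even if such a drop is promised, no polynomial time rule can always find parameters that move the factor appreciably away from 1, unless P = NP (Theorem 4.1 and Corollary 4.1).

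The paper is organized as follows. Section 2 presents the method and defines its convergence factor. Section 3 proves the first result and Section 4 the second. Section 5 gives a small example in exact arithmetic. Section 6 discusses the scope of the results.

## 2 The GAOR Method and Its Convergence Factor

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$
Throughout, $A$ is a nonsingular $M$-matrix whose rows have been divided by their diagonal entries. Thus $A=I-B=I-L-U$, where $L,U\ge0$ are strictly lower and strictly upper triangular and $\rho(B)<1$. Problem (1) has a unique solution $z^*$. If $q<0$, then $z^*=-A^{-1}q>0$. Standard facts on $M$-matrices are taken from [2].

By *parameters* we mean any real $\alpha$ and any $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with all $\omega_i>0$. One sweep of the GAOR method is
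$$z^{(k+1)}=\Big(z^{(k)}-\Omega\big(Az^{(k)}+q-\alpha L(z^{(k+1)}-z^{(k)})\big)\Big)_+, \tag{2}$$
where $(x_+)_i=\max\{x_i,0\}$ and the components are computed in their natural order. Put $e^{(k)}=z^{(k)}-z^*$. Theorem 3.1 of [11] states that
$$|e^{(k+1)}|\le G|e^{(k)}|,\qquad G=(I-|\alpha|\Omega L)^{-1}\big(|I-\Omega|+|1-\alpha|\Omega L+\Omega U\big). \tag{3}$$
The matrix $G$ is the majorizer.

The *convergence factor* $r(\alpha,\Omega)$ is the infimum of the numbers $\varrho>0$ for which there is a constant $C$ such that
$$\|e^{(k)}\|\le C\varrho^k\|e^{(0)}\|\qquad\text{for all } z^{(0)}\in\mathbb R^n \text{ and all } k\ge0 .$$
It does not depend on the norm. Its infimum over all parameters is the *optimal factor* $r_{\rm opt}$.

Without the projection, (2) has the iteration matrix
$$\mathcal L_{\alpha,\Omega}=I-(\Omega^{-1}-\alpha L)^{-1}A .$$
For a positive diagonal $V$, let $H(V)=(V^{-1}-L)^{-1}A$. Then
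$$\mathcal L_{\alpha,\Omega}=I-\alpha^{-1}H(\alpha\Omega)\qquad(\alpha>0). \tag{4}$$

**Lemma 2.1** *We have $r(\alpha,\Omega)\le\rho(G)$. If $z^*>0$, then also $r(\alpha,\Omega)\ge\rho(\mathcal L_{\alpha,\Omega})$.*

*Proof* The first inequality follows from (3). Let $z^*>0$ and fix $k$. If $e^{(0)}$ is small enough, no projection acts during the first $k$ sweeps, so $e^{(k)}=\mathcal L_{\alpha,\Omega}^ke^{(0)}$. Hence every admissible pair $C,\varrho$ satisfies $\|\mathcal L_{\alpha,\Omega}^k\|\le C\varrho^k$ for all $k$. □

**Remark 2.1** Let $E$ be a positive diagonal matrix. Replacing $(A,q)$ by $(E^{-1}AE,E^{-1}q)$ replaces the iterates by $E^{-1}z^{(k)}$. It changes neither $r(\alpha,\Omega)$ nor $\rho(\mathcal L_{\alpha,\Omega})$. With $E=\operatorname{diag}(A^{-1}\mathbf 1)$, where $\mathbf 1$ is the vector of ones, the new matrix has positive row sums. It is therefore strictly diagonally dominant (SDD). For rational $A$ this transformation takes polynomial time.

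## 3 Parameters for Which the Majorizer Converges

For $(\alpha,\Omega)=(1,I)$ we have $G=\mathcal L_{1,I}=(I-L)^{-1}U$. So, when $z^*>0$, the Gauss-Seidel factor equals $\rho((I-L)^{-1}U)$. The next statement covers all parameters with $\rho(G)<1$, including the convergence regions of [11]. Its proof uses the Hölder argument that underlies Kingman's convexity theorem [21].

**Theorem 3.1** *Let $z^*>0$ and $r(1,I)=\exp(-\tau)$. Suppose that the parameters $\alpha,\Omega$ satisfy $\rho(G)<1$ and $4\bar\alpha\tau<1$, where $\bar\alpha=\max\{1,\alpha\}$. Then*
$$r(\alpha,\Omega)\ge\rho(\mathcal L_{\alpha,\Omega})\ge\exp(-\tau-4\bar\alpha\tau^2).$$

*Proof* Put $t=\tau+4\bar\alpha\tau^2<2\tau$, and suppose that $\rho(\mathcal L_{\alpha,\Omega})<\exp(-t)$. Let $s_i=1/\omega_i$, $\nu=1-\exp(-t)$ and $\vartheta=\bar\alpha\nu$. Then $\nu\le\vartheta\le\bar\alpha t<1/2$.

For $0\le\nu'\le\nu$, the matrix
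$$A-\nu'(\Omega^{-1}-\alpha L)=I-\nu'\Omega^{-1}-(1-\alpha\nu')L-U$$
has nonpositive off-diagonal entries. It is nonsingular, because $1-\nu'$ is not an eigenvalue of $\mathcal L_{\alpha,\Omega}$. Its eigenvalue of least real part is real and continuous in $\nu'$, so it stays positive. The matrix is therefore an $M$-matrix at $\nu'=\nu$, and some $x>0$ satisfies
$$\big((1-\alpha\nu)L+U\big)x<\operatorname{diag}(1-\nu s_i)\,x. \tag{5}$$

Since $\rho(G)<1$, the matrix $(I-|\alpha|\Omega L)(I-G)$ has a nonnegative inverse. Applying this inverse to $\mathbf 1$ gives $y>0$ with
$$(\kappa L+U)y<\operatorname{diag}(d_i)\,y,\qquad \kappa=|\alpha|+|1-\alpha|,\quad d_i=\min\{1,2s_i-1\}. \tag{6}$$
In particular $1-\nu s_i>0$ and $d_i>0$. We claim that
$$(1-\nu s_i)^{1-\vartheta}d_i^{\vartheta}\le(1-\nu)^{1-\vartheta}\le(1-\alpha\nu)^{1-\vartheta}\kappa^{\vartheta}. \tag{7}$$
The left inequality is clear if $s_i\ge1$. If $s_i=1-b$ with $b>0$, it follows from
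$$(1-\vartheta)\ln\Big(1+\frac{\nu b}{1-\nu}\Big)+\vartheta\ln(1-2b)\le\nu b-2\vartheta b\le0 .$$
The right inequality is clear if $\alpha\le1$. If $\alpha>1$, then $\vartheta=\alpha\nu$ and
$$(1-\vartheta)\ln\frac{1-\nu}{1-\alpha\nu}\le(\alpha-1)\nu\le\alpha\nu\ln\alpha\le\vartheta\ln\kappa .$$

Let $u_i=x_i^{1-\vartheta}y_i^{\vartheta}$. Apply Hölder's inequality to corresponding rows of (5) and (6), and then use (7). This gives
$$\big(L+\exp(t(1-\vartheta))\,U\big)u<u .$$
Hence $\exp(t(1-\vartheta))\,\rho((I-L)^{-1}U)<1$, and so
$$\tau>t(1-\vartheta)\ge t-\bar\alpha t^2>t-4\bar\alpha\tau^2=\tau .$$
This contradiction and Lemma 2.1 complete the proof. □

## 4 Determination of the Optimal Parameters

We use the following decision problem.

**Exact Splitting.** Given four-element sets $E_1,\dots,E_m$ with union $J$, is there a set $J'\subset J$ with $|J'\cap E_\ell|=2$ for every $\ell$?

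This problem is NP-complete. Indeed, it is NP-complete to decide whether some set meets each of a given family of triples exactly once ([22]; [23, problem LO4]). Add one common new element to all the triples. A solution for the triples, together with the new element, solves the resulting instance of Exact Splitting. Conversely, the complement of a solution $J'$ is again a solution. We may thus assume that $J'$ contains the new element, and then remove it.

**Theorem 4.1** *From an instance of Exact Splitting and a rational $\varepsilon\in\,]0,1/2[$ one can construct, in time polynomial in their binary length, a rational SDD $M$-matrix $A$ of order $n=|J|+9$, with unit diagonal, such that the following holds for every $q<0$.*

*(i) If the instance has a solution, there are rational parameters of polynomial length with $r(\alpha,\Omega)\le\varepsilon$. There is also a positive diagonal $\Omega'$, rational and of polynomial length, with $\rho(\mathcal L_{1,\Omega'})\le\varepsilon$.*

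*(ii) If the instance has no solution, then $r(\alpha,\Omega)\ge\rho(\mathcal L_{\alpha,\Omega})>1-\varepsilon$ for every real $\alpha$ and every positive diagonal $\Omega$.*

The idea is as follows. The matrix $A$ is so nearly singular that fast convergence forces two polynomials, both depending on $\Omega$, to have almost the same zeros. This arranges the numbers $\alpha\omega_i$ in chains with prescribed ratios. The zeros must also be almost real, and the extremal property of the cubic Chebyshev polynomial then fixes the ends of one chain. The indices along that chain solve the instance.

### 4.1 Construction of the LCP

Number the elements so that $J=\{5,\dots,p-1\}$, where $p=|J|+5$. For now let $g_i>1$ $(i\in J)$ and $\delta\in\,]0,1[$ be arbitrary, subject to $\Gamma:=(\prod_{i\in J}g_i)^{1/2}<3$. Define
$$h=\frac{\Gamma-1}{3-\Gamma},\qquad \Lambda=1+4h,\qquad w=\frac{4h^3}{(1+3h)^2}.$$
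Direct calculation gives
$$\Gamma=\frac{1+3h}{1+h},\qquad (1+w)\Gamma^2=\Lambda, \tag{8}$$
$$(\mu-1)(\mu-1-3h)^2-4h^3=(\mu-1-h)^2(\mu-\Lambda). \tag{9}$$
The points $1,\ 1+h,\ 1+3h,\ \Lambda$ are the extreme points of the cubic Chebyshev polynomial of the interval $[1,\Lambda]$.

For $z\in\mathbb R^p$ define the linear forms
$$y_p=z_p,\qquad y_i=\frac1{g_i}\,y_{i+1}+\Big(1-\frac1{g_i}\Big)z_i\quad(i=p-1,\dots,5).$$
Define $B_1\in\mathbb R^{p\times p}$ by
$$\begin{gathered}(B_1z)_1=\frac{y_5+wz_2}{1+w},\qquad (B_1z)_2=z_3,\qquad (B_1z)_3=z_4,\\ (B_1z)_i=y_{i+1}\quad(4\le i\le p-1),\qquad (B_1z)_p=(1-\delta)z_1 .\end{gathered}$$
Its only nonzero entry on or below the diagonal is in position $(p,1)$. Define $B_2\in\mathbb R^{4\times4}$ by
$$(B_2z)_1=(1-\delta)z_4,\qquad (B_2z)_i=z_{i-1}\quad(i=2,3,4).$$
Both matrices are nonnegative and irreducible. In each, one row sum is $1-\delta$ and the others are 1. Thus $A_1=I-B_1$ and $A_2=I-B_2$ are nonsingular $M$-matrices. We take
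$$A=\operatorname{diag}(A_1,A_2).$$
By Remark 2.1 it suffices to work with this matrix. The block $A_1$ encodes the instance, while $A_2$ serves to control $\alpha$.

**Lemma 4.1** *(a) For the block $A_1$ and $V=\operatorname{diag}(v_1,\dots,v_p)$ positive, the characteristic polynomial of $H(V)$ is*
$$\chi(\mu)=(\mu-v_p)P(\mu)+WZ(\mu), \tag{10}$$
*where*
$$\begin{gathered}P(\mu)=\prod_{i=1}^{p-1}(\mu-v_i),\qquad Z(\mu)=(\mu-1)\,Q(\mu)\prod_{i\in J}(\mu-g_iv_i),\\ Q(\mu)=(\mu-v_2)(\mu-v_3)(\mu-v_4)-wv_2v_3v_4,\qquad W=\frac{(1-\delta)v_1v_p}{\Lambda}.\end{gathered}$$
*(b) For the block $A_2$, let $s_i=1/\omega_i$ and $x_j=1/(1-\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\mathcal L_{\alpha,\Omega}$. Then*
$$\prod_{i=1}^4(x-s_i)-(1-\delta)\,x(x-\alpha)^3=\delta\prod_{j=1}^4(x-x_j). \tag{11}$$

*Proof* (a) We have $\chi(\mu)=\det X$, where $X=\mu I-V+V((1-\mu)L+U)$. The leading block of order $p-1$ of $X$ is upper triangular with determinant $P(\mu)$. Suppose $P(\mu)\ne0$, put $z_p=1$, and solve the first $p-1$ equations of $Xz=0$. They read $z_i=v_i(B_1z)_i/(v_i-\mu)$. Hence
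$$y_i=\frac{\mu-g_iv_i}{g_i(\mu-v_i)}\,y_{i+1}\quad(i\in J),\qquad y_5+wz_2=\frac{Q(\mu)\,y_5}{\prod_{j=2}^4(\mu-v_j)} .$$
By (8), $(1-\mu)z_1=v_1Z(\mu)/(\Lambda P(\mu))$. The Schur complement of the leading block is $(Xz)_p=\mu-v_p+(1-\delta)v_p(1-\mu)z_1$, and (10) follows.

(b) The left side of (11) is $\det(xA_2-\Omega^{-1}+\alpha L)$. Its zeros are the $x_j$ and its leading coefficient is $\delta$. □

### 4.2 From a Splitting to Fast Convergence

**Lemma 4.2** *Suppose that $\prod_{i\in J'}g_i=\Gamma$ for some $J'\subset J$. Then there are positive diagonal matrices $\Omega,\Omega'$, given explicitly below, such that for every $q<0$*
$$r(\Lambda,\Omega)\le\theta:=1-1/\Lambda,\qquad \rho(\mathcal L_{1,\Omega'})\le4h .$$

*Proof* Put $v_1=\Lambda$, $v_2=1$ and $v_3=v_4=1+3h$. List $J'$ as $i_1,i_2,\dots$ and put
$$v_{i_1}=1+h,\qquad v_{i_{j+1}}=g_{i_j}v_{i_j}.$$
Do the same for $J\setminus J'$. Both chains have product $\Gamma$. By (8), all these numbers lie in $[1,\Lambda]$, and telescoping gives
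$$\prod_{i\in J}\frac{\mu-g_iv_i}{\mu-v_i}=\Big(\frac{\mu-1-3h}{\mu-1-h}\Big)^2 .$$
By (9), $Q(\mu)=(\mu-1-h)^2(\mu-\Lambda)$. Therefore $Z=P$, and (10) becomes
$$\chi(\mu)=(\mu-\delta v_p)P(\mu). \tag{12}$$

Take $\Omega'=\operatorname{diag}(v_1,\dots,v_{p-1},1/\delta)$ on the first block and $\Omega'=\operatorname{diag}(1/\delta,1,1,1)$ on the second. By (12) and (11), the two blocks of $\mathcal L_{1,\Omega'}$ have spectral radii $4h$ and $0$.

For the projected method take $\alpha=\Lambda$ and, on the two blocks respectively,
$$\Omega=\operatorname{diag}\Big(\frac{v_1}\Lambda,\dots,\frac{v_{p-1}}\Lambda,\frac1\delta\Big),\qquad \Omega=\operatorname{diag}\Big(\frac1\delta,\frac1\Lambda,\frac1\Lambda,\frac1\Lambda\Big).$$
The first sweep produces a nonnegative vector, and by (3) it enlarges the error by at most a fixed factor. We may therefore assume that $z^{(0)}\ge0$.

*The block $A_1$.* For $i<p$ we have $\omega_i\le1$. So the quantity to be projected,
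$$(1-\omega_i)z_i^{(k)}+\omega_i\big((B_1z^{(k)})_i-q_i\big),$$
is nonnegative. Only the last component can be changed by the projection. Write
$$\mathcal L_{\Lambda,\Omega}=\begin{bmatrix}F&a\\ b^T&d\end{bmatrix},\qquad e^{(k)}=\begin{bmatrix}f^{(k)}\\ e_p^{(k)}\end{bmatrix},$$
with $F$ of order $p-1$. Then
$$f^{(k+1)}=Ff^{(k)}+a\,e_p^{(k)},\qquad |e_p^{(k+1)}|\le|b^Tf^{(k)}+d\,e_p^{(k)}| . \tag{13}$$
The matrix $F$ is upper triangular with diagonal entries $1-\omega_i\in[0,\theta]$. By (4) and (12), with $v_p=\Lambda/\delta$,
$$\det(\lambda I-\mathcal L_{\Lambda,\Omega})=\lambda\det(\lambda I-F).$$
Taking a Schur complement gives $d+b^T(\lambda I-F)^{-1}a\equiv0$. That is, $d=0$ and $b^TF^ja=0$ for all $j\ge0$.

It follows from (13) that $b^Tf^{(k)}=b^TF^kf^{(0)}$, whatever the projections do. Thus $|e_p^{(k)}|\le C\varrho^k\|e^{(0)}\|$ for each $\varrho>\theta$ and a suitable $C$. The first relation in (13) then gives $\|f^{(k)}\|\le C'(k+1)\varrho^k\|e^{(0)}\|$.

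*The block $A_2$.* Put $\Delta_i^{(k)}=e_i^{(k)}-e_{i-1}^{(k)}$ for $i=2,3,4$. From (2),
$$\Delta_i^{(k+1)}=\max\big\{\theta\Delta_i^{(k)},\ -z_i^*-e_{i-1}^{(k+1)}\big\},\qquad |e_1^{(k+1)}|\le\frac{1-\delta}\delta\,|e_4^{(k)}-e_1^{(k)}| .$$
The second entry of the maximum is at most $z_{i-1}^*-z_i^*=q_i<0$. Hence $|\Delta_i^{(k+1)}|\le\theta|\Delta_i^{(k)}|$. Since $e_4-e_1=\Delta_2+\Delta_3+\Delta_4$, all four errors are bounded by a constant times $\theta^k\|e^{(0)}\|$. □

### 4.3 From Fast Convergence to a Splitting

We now fix the data. Put
$$K=8^{2m+4}\lceil1/\varepsilon\rceil,\qquad \gamma_\ell=1+\frac{8^{-\ell}}K,\qquad g_i=\prod_{\ell:\ i\in E_\ell}\gamma_\ell,\qquad \delta=K^{-80p}. \tag{14}$$
Then $\Gamma=\prod_\ell\gamma_\ell^2$ is rational, and $1/(4K)\le\Gamma-1\le1/(3K)$. Since $p\le4m+5$ and $K\ge8^6$, we obtain
$$\begin{gathered}2p\le K,\qquad \frac1{8K}\le h\le\frac1{5K},\qquad 1+K^{-2}\le g_i\le\frac\Lambda{1-\delta}\le2,\\ 1-\frac1{g_i}\ge2K^{-4},\qquad \frac w{1+w}\ge2h^3\ge2K^{-4}.\end{gathered} \tag{15}$$

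We first dispose of $\alpha$.

**Lemma 4.3** *If $\rho(\mathcal L_{\alpha,\Omega})\le1-\varepsilon$ on the block $A_2$, then $1/5\le\alpha\le3/\varepsilon$.*

*Proof* In (11) we have $\operatorname{Re}x_j\ge1/2$ and $|x_j|\le1/\varepsilon$. Let $a_i=s_i-\alpha$, $b_j=x_j-\alpha$ and $d=\min_j|b_j|$. Denote the elementary symmetric functions by $\sigma_k$. Expanding (11) in powers of $x-\alpha$ gives
$$\sigma_1(a)=-(1-\delta)\alpha+\delta\sigma_1(b),\qquad \sigma_k(a)=\delta\sigma_k(b)\quad(k=2,3,4).$$

Suppose $d>0$. The sum of the inverse squares of four nonzero numbers is $(\sigma_3^2-2\sigma_2\sigma_4)/\sigma_4^2$. Therefore $\sum a_i^{-2}=\sum b_j^{-2}\le4/d^2$. The $a_i$ are real, so the Cauchy-Schwarz inequality gives $\sum a_i^2\ge4d^2$. This last inequality is trivial if $d=0$.

Let $Y=|\alpha|+1/\varepsilon$, so that $|b_j|\le Y$. Then
$$4d^2\le\sigma_1(a)^2-2\sigma_2(a)\le(|\alpha|+4\delta Y)^2+12\delta Y^2\le(|\alpha|+8\sqrt\delta\,Y)^2 .$$
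As $\sqrt\delta\le\varepsilon/32$, we get $d\le(5|\alpha|+1)/8$. On the other hand, $d\ge1/2-\alpha$, which forces $\alpha\ge3/13$. Also $d\ge\alpha-1/\varepsilon$, which forces $\alpha\le3/\varepsilon$. □

Suppose now that $\rho(\mathcal L_{\alpha,\Omega})\le1-\varepsilon$ for the whole matrix $A$. Let $V$ be the part of $\alpha\Omega$ that belongs to $A_1$. By Lemma 4.3, $V$ is positive. By (4), the zeros $\mu_j$ of $\chi$ have moduli in $[\varepsilon/5,\,6/\varepsilon]$. Hence
$$K^{-1}\le|\mu_j|\le K\qquad(j=1,\dots,p). \tag{16}$$
The rest of this subsection uses only (10) and (14)-(16). Since $\chi$ is symmetric in $v_1$ and $v_p$, we assume that $v_1\le v_p$.

**Lemma 4.4** *We have $K^{-4}\le v_i\le K^6$ for $i<p$, and $v_p\ge K^{36p}$.*

*Proof* Setting $\mu=0$ in (10) and using (8) gives
$$\prod_j\mu_j=\delta\prod_iv_i. \tag{17}$$
Divide (10) by $(-1)^p\prod_iv_i$ and compare the coefficients of $\mu$. This gives
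$$\sum_{i=1}^p\frac1{v_i}-(1-\delta)\Big(1+\frac1{1+w}\sum_{j=2}^4\frac1{v_j}+\sum_{i\in J}\frac1{g_iv_i}\Big)=\delta\sum_j\frac1{\mu_j}\le1 .$$
Therefore
$$\frac1{v_1}+\frac w{1+w}\sum_{j=2}^4\frac1{v_j}+\sum_{i\in J}\Big(1-\frac1{g_i}\Big)\frac1{v_i}\le2 ,$$
and the lower bounds for $i<p$ follow from (15).

*The indices in $J$.* Put
$$S=\sum_{i=2}^{p-1}v_i,\qquad S_2=\sum_{2\le i<j\le p-1}v_iv_j\le\frac{S^2}2,\qquad \Theta=\sum_{i\in J}(g_i-1)v_i .$$
Let $\sigma_1,\sigma_2$ be the first two elementary symmetric functions of the $\mu_j$. The zeros of $Z$ have sum $1+S+\Theta$, so (10) gives
$$\sigma_1=v_1+v_p+S-W,\qquad \sigma_2=v_1v_p+(v_1+v_p)S+S_2-W(1+S+\Theta). \tag{18}$$
By (15), $v_1v_p\le2W$. Hence
$$W\Theta\le W+(\sigma_1-S)S+\frac{S^2}2-\sigma_2\le W+\frac{\sigma_1^2}2-\sigma_2=W+\frac12\sum_j\mu_j^2\le W+\frac{K^3}2 .$$
If $W\ge1$, then $\Theta\le K^3$. If $W<1$, then $S\le\sigma_1+W\le K^2+1$. In both cases $v_i\le K^5$, and so $g_iv_i\le2K^5$, for all $i\in J$.

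*The indices $2,3,4$.* Suppose that $v_j>2K^5$ for one of them. Since $Q(v_j)<0$, we get $\chi(v_j)=WZ(v_j)<0$. But $\chi$ is real and monic and has no zero beyond $K$. This is a contradiction.

*The indices $1$ and $p$.* By (16) and (17),
$$v_p^2\ge v_1v_p\ge K^{-7p}/\delta=K^{73p}.$$
By (18), $v_1v_p\le2W\le2(2v_p+pK^6+pK)\le6v_p$. Thus $v_1\le6$. □

**Lemma 4.5** *Let $\eta=K^{-20}$. The zeros $\zeta$ of $Z$, counted with multiplicity, can be paired one-to-one with $v_1,\dots,v_{p-1}$ so that each pair satisfies*
$$|\zeta/v_i-1|\le\eta. \tag{19}$$
*Moreover, $1-h^2\le v_i\le\Lambda+h^2$ for all $i<p$.*

*Proof* Consider the union of the open discs of radius $K^{-25}$ about $v_1,\dots,v_{p-1}$. On its boundary, Lemma 4.4 and (16) give
$$|(v_p-\mu)P(\mu)|\ge K^{35p}K^{-25p}>K^{7p}\ge|\chi(\mu)| .$$
We have $WZ=(v_p-\mu)P+\chi$, and $v_p$ lies outside the union. By Rouché's theorem, $Z$ and $P$ have equally many zeros in each component. Both polynomials have degree $p-1$, and each component has diameter at most $2pK^{-25}\le K^{-24}$. Since $v_i\ge K^{-4}$, this proves (19). We call the two members of a pair *partners*.

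Let $v_{\min}$ be the least of $v_1,\dots,v_{p-1}$. Its partner is not one of the $g_iv_i$, because $g_i>1+\eta$. Suppose that its partner is a zero $u$ of $Q$. Then $\prod_{j=2}^4(1-u/v_j)=-w$. Each factor is within $\eta$ of the number $1-v_{\min}/v_j\in[0,1]$. Hence $w\le(1+\eta)^3-1$, contrary to (15). So the partner is 1, and $v_{\min}\ge1-\eta\ge1-h^2$.

Let $v_{\max}$ be the greatest of $v_1,\dots,v_{p-1}$. If $v_{\max}=v_i$ with $i\in J$, then $g_iv_i$ has no partner. If $v_{\max}\in\{v_2,v_3,v_4\}$, then $Q$ has a real zero $u>v_{\max}$, and (19) gives $u\le(1+\eta)v_{\max}$. It follows that
$$w=\prod_{j=2}^4(u/v_j-1)\le\eta\,(4K^6)^2 ,$$
again contrary to (15). Therefore $v_{\max}=v_1$.

By (8), the product of the zeros of $Z$ is $\Lambda v_2\cdots v_{p-1}$. Multiplying the ratios in (19) gives $\Lambda/v_1\ge(1-\eta)^p$. Thus $v_1\le\Lambda+h^2$. □

**Lemma 4.6** *There is a set $J'\subset J$ with*
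$$\Big|\sum_{i\in J'}\ln g_i-\ln\Gamma\Big|\le5K^{-3/2}. \tag{20}$$

*Proof* Let $t(\mu)=(\mu-1)/h$ and $\psi(t)=t(t-3)^2$. Note that $\psi(t)+\psi(4-t)=4$.

Let $u_1,u_2,u_3$ be the zeros of $Q$. They have the same first and second elementary symmetric functions as $v_2,v_3,v_4$, and their product exceeds $v_2v_3v_4$ by $wv_2v_3v_4$. By Newton's identities and Lemma 4.5,
$$\sum_{j=1}^3\psi(t(u_j))-\sum_{j=2}^4\psi(t(v_j))=\frac{3wv_2v_3v_4}{h^3}=\frac{12v_2v_3v_4}{(1+3h)^2}\ge12-84h .$$
Let $\hat u_j$ be the partner of $u_j$. It is real, and $|t(\hat u_j)-t(u_j)|\le2\eta/h\le h^2$. For complex $|t|\le5$ we have $|\psi'(t)|\le144$. So replacing each $u_j$ by $\hat u_j$ changes the first sum by at most $432h^2\le h$. Consequently
$$\sum_{j=1}^3\psi(4-t(\hat u_j))+\sum_{j=2}^4\psi(t(v_j))\le85h .$$

All six arguments lie in $[-h,4+h]$, where $\psi\ge-10h$. Each of the six terms is therefore at most $135h$. If such an argument $t$ is at least 1, then $|t-3|\le12\sqrt h$. If it is less than 1, then $|t|\le34h\le12\sqrt h$. We conclude:

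- each $\hat u_j$ is within $12h^{3/2}$ of $1+h$ or of $1+4h$;
- each of $v_2,v_3,v_4$ is within $12h^{3/2}$ of $1$ or of $1+3h$.

For each $j\in\{1,2,3\}$ we build a chain of indices. Let $v_{i_0}$ be the partner of $u_j$. As long as $i_k\in J$, let $v_{i_{k+1}}$ be the partner of the zero $g_{i_k}v_{i_k}$. Since the pairing is one-to-one, no index repeats and the three chains are disjoint. They end at three distinct indices in $\{1,2,3,4\}$.

Choose a chain $i_0,\dots,i_s$ with $i_s\in\{2,3,4\}$, and put $J'=\{i_0,\dots,i_{s-1}\}$. By (19),
$$\Big|\ln\frac{v_{i_s}}{v_{i_0}}-\sum_{i\in J'}\ln g_i\Big|\le2p\eta\le h^2 .$$
In particular $v_{i_s}\ge v_{i_0}-2h^2$. Since $24h^{3/2}+2h^2<h$, the only possibility is that $v_{i_0}$ is near $1+h$ and $v_{i_s}$ is near $1+3h$. The logarithm is 2-Lipschitz on $[1/2,\infty[$. So, by (8) and (15), the left side of (20) is at most $h^2+48h^{3/2}\le5K^{-3/2}$. □

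### 4.4 Proof of the Main Theorem and Its Consequences

*Proof of Theorem 4.1* Use the data (14), and apply the scaling of Remark 2.1 to $\operatorname{diag}(A_1,A_2)$. This scaling preserves the condition $q<0$. All the numbers involved, including the parameters in Lemma 4.2, are rational and of polynomial length. The matrix is computed in polynomial time.

For every $J'\subset J$,
$$\sum_{i\in J'}\ln g_i-\ln\Gamma=\sum_{\ell=1}^m\big(|J'\cap E_\ell|-2\big)\ln\gamma_\ell. \tag{21}$$
If $J'$ solves the instance, then (21) vanishes. Lemma 4.2 gives (i), because $\theta\le4h\le\varepsilon$.

Suppose that the instance has no solution. For any $J'$, let $\ell$ be the first index with a nonzero coefficient in (21). All coefficients are integers in $[-2,2]$, and $8^{-j}/(2K)\le\ln\gamma_j\le8^{-j}/K$ for all $j$. So the modulus of (21) is at least
$$\Big(\frac12-\frac27\Big)\frac{8^{-\ell}}K>\frac{8^{-m-1}}K>5K^{-3/2}.$$
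By Lemmas 4.3-4.6, no parameters satisfy $\rho(\mathcal L_{\alpha,\Omega})\le1-\varepsilon$. Together with Lemma 2.1, this proves (ii). □

**Corollary 4.1** *Fix an integer $c\ge1$. Consider LCPs with a rational SDD $M$-matrix of order $n$ and $q=-\mathbf 1$.*

*(a) It is NP-hard to distinguish $r_{\rm opt}\le2^{-n^c}$ from $r_{\rm opt}\ge1-2^{-n^c}$.*

*(b) Unless P = NP, no polynomial time algorithm returns rational parameters with $r(\alpha,\Omega)<1-2^{-n^c}$ for every such problem with $r_{\rm opt}\le2^{-n^c}$.*

*Proof* Take $\varepsilon=2^{-n^c}$ in Theorem 4.1. This gives (a).

For (b), run the supposed algorithm on the constructed problem, within its polynomial time bound. Accept if it returns parameters for which $X=\mathcal L_{\alpha,\Omega}/(1-\varepsilon)$ has $\rho(X)<1$. This test takes polynomial time, since $\rho(X)<1$ exactly when the linear system $Y-X^TYX=I$ has a unique solution and that solution is positive definite. By Lemma 2.1 and Theorem 4.1, we accept exactly the solvable instances. □

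The modulus-based AOR method [12] has a positive diagonal parameter $\Delta$ and scalar parameters $\omega>0$ and $\beta\in\mathbb R$. With $M=(I-\beta L)/\omega$ and $z=|x|+x$, it reads
$$(\Delta+M)x^{(k+1)}=(M-A)x^{(k)}+(\Delta-A)|x^{(k)}|-q .$$
Near a positive solution it is affine, with iteration matrix $I-2(\Delta+M)^{-1}A$. We call the spectral radius of this matrix the *local convergence factor*.

**Corollary 4.2** *Both parts of Corollary 4.1 remain true when $r(\alpha,\Omega)$ is replaced by any of the following quantities, and $r_{\rm opt}$ by its infimum over the respective parameters:*

*(a) the spectral radius $\rho(\mathcal L_{\alpha,\Omega})$ of the GAOR method for linear systems;*

*(b) the spectral radius $\rho(\mathcal L_{1,\Omega})$ of the SOR method with one positive relaxation factor per equation;*

*(c) the local convergence factor of the modulus-based AOR method.*

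*Proof* Cases (a) and (b) follow from Theorem 4.1 in the same way. For (c), note that
$$I-2(\Delta+M)^{-1}A=\mathcal L_{\alpha,\Omega},\qquad \Omega^{-1}=\tfrac12(\Delta+\omega^{-1}I),\quad \alpha=\frac\beta{2\omega}.$$
Every pair $(\alpha,\Omega)$ arises in this way, with $\omega=\max_i\omega_i$, $\Delta=2\Omega^{-1}-\omega^{-1}I$ and $\beta=2\alpha\omega$. So (c) reduces to (a). □

**Remark 4.1** The hardness is due to the matrix parameter. Suppose that the $\omega_i$ are constant on a bounded number of prescribed groups of indices, as in the classical SOR and AOR methods. The existence of parameters with $\rho(\mathcal L_{\alpha,\Omega})$ below a given rational number is then a first order sentence in a bounded number of real variables. Such a sentence is decidable in polynomial time [24].

## 5 Numerical Example

**Example 5.1** We apply Lemma 4.2 to the block $A_1$ alone, with moderate data in place of (14). All values are exact. Let $J=\{5,6\}$ and $g_5=g_6=11/9$. Then $h=1/8$, $\Lambda=3/2$, $w=1/242$, and
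$$B_1=\begin{bmatrix}
0&\frac1{243}&0&0&\frac{44}{243}&\frac{36}{243}&\frac{162}{243}\\[2pt]
0&0&1&0&0&0&0\\[2pt]
0&0&0&1&0&0&0\\[2pt]
0&0&0&0&\frac{22}{121}&\frac{18}{121}&\frac{81}{121}\\[2pt]
0&0&0&0&0&\frac2{11}&\frac9{11}\\[2pt]
0&0&0&0&0&0&1\\[2pt]
1-\delta&0&0&0&0&0&0
\end{bmatrix}.$$
Let $q<0$. The Gauss-Seidel matrix is nonnegative with row sums at least $1-\delta$, so $r(1,I)\ge1-\delta$. For $\delta\le1/10$, Theorem 3.1 shows that all parameters with $\alpha\le3/2$ and $\rho(G)<1$ give a factor of at least $1-\delta-O(\delta^2)$.

In contrast, the parameters
$$\alpha=\frac32,\qquad \Omega=\operatorname{diag}\Big(1,\ \frac23,\ \frac{11}{12},\ \frac{11}{12},\ \frac34,\ \frac34,\ \frac1\delta\Big)$$
give $\mathcal L_{\alpha,\Omega}$ the eigenvalues $0,\frac13,\frac1{12},\frac1{12},\frac14,\frac14,0$. The projected method then converges from every starting vector, with factor exactly $1/3$, for every $\delta\in\,]0,1[$.

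## 6 Conclusions

For $M$-matrix problems with a positive solution, the "best" parameters of [11] are optimal up to a second order term within the region where the majorizer converges, provided that the Gauss-Seidel rate is small. Outside that region the optimal parameters can be exponentially better. However, unless P = NP, no polynomial time procedure can always determine them, even approximately. In particular, there is no efficiently computable analogue of Young's formula for the matrix parameter on SDD $M$-matrices, and hence none on the larger class of $H_+$-matrices considered in [9]-[11].

Theorem 4.1 has the following limits.

a) Its matrices are nonsymmetric, and the ordering of the unknowns is part of the input.

b) They are nearly singular, with entries of polynomial binary length. Some such property is necessary for a gap of this size, since $r_{\rm opt}\le\|B\|_\infty$. We do not claim NP-hardness in the strong sense.

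c) The fast parameters include two very large entries of $\Omega$. They are shown to give global convergence for all $q<0$, not for all $q$.

The complexity of the optimal choice remains open for symmetric matrices, under the restriction $0<\omega_i<2$, and when a single choice must serve every vector $q$.
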